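# On the Shape of Leave-$m$-Out CMI and Second-Order Bounds for Generalization Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-$m$-out (L$m$O) conditional mutual information (CMI) of Lu, Frey, Kuijper and Zhu attaches to a learning algorithm a whole curve $I_1,I_2,\ldots$, with one value for each number $m$ of held-out samples. We ask which curves occur and what the whole curve implies about generalization. With $n$ training samples, every curve has the form $I_m=\sum_{j\le m}\log\frac{n+j}{n+j-d_j}$, where $n\ge d_1\ge d_2\ge\cdots\ge0$. Conversely, every such sum is within $3$ nats of the curve of some algorithm, uniformly in $n$ and $m$. The monotonicity of $d_m$ is an entropic Kruskal–Katona inequality, and we show that its slack controls the generalization error. The resulting bound uses three consecutive CMI values. It is asymptotically no larger than any vanishing L$m$O-CMI bound, and it can be quadratically smaller. When $m$ is proportional to $n$, it is optimal up to a constant factor among all bounds that depend only on the limiting curve.

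## I. Introduction

A learning algorithm is judged by its loss on fresh data, although it sees only its training set. The gap between the two losses is the generalization error. Information-theoretic bounds control this gap by measuring how much the output of the algorithm reveals about its input.

The first such bounds used the mutual information (MI) between the hypothesis and the training set [2], [3]. Since this quantity is often infinite, Steinke and Zakynthinou [4] hid the $n$ training samples among $n$ further samples and measured only the information about membership. The leave-one-out CMI [6], [7] uses a single further sample, while with many further samples the CMI approaches the MI [5]. Lu, Frey, Kuijper and Zhu [1] unified these constructions by holding out an arbitrary number $m$ of samples.

Each of these bounds evaluates the CMI at one supersample size. So do their individual-sample and loss-based refinements [8], [9], and recent work on VC classes [10]. In [1], the sizes are combined by taking the smallest bound. To our knowledge, the dependence of the L$m$O-CMI on $m$ has been studied only through its limit and in examples. This suggests the following question.

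*Which sequences $I_1,I_2,\ldots$ are L$m$O-CMI curves, and what does the curve say about generalization that no single point of it does?*

Our answer has the following parts.

- We convert each increment of the curve into an *effective compression size* $d_m$ and show that $d_m$ is non-increasing (Theorem 2). This connects CMI to an entropy inequality of Chao and Yu [11].
- We show that there is no other restriction on the curve, up to an additive error of $3$ nats (Theorem 3).
- We bound the generalization error in terms of $d_m$ and $d_{m-1}-d_m$ (Theorem 4). In an example where every bounded-loss, hypothesis-based bound of [1] is at least $\sqrt{d/(2n)}$, this gives the exact value $d/n$.
- We construct algorithms with a prescribed curve that overfit nearly as much as the new bound allows (Theorems 5 and 6).

Section II fixes notation, and Section III reviews related results. Section IV characterizes the curves, and Section V develops the new bound. Section VI treats proportional and partitioned supersamples, and Section VII concludes. Proofs and calculations are in Appendices A to E.

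## II. Preliminaries

### A. Notations

Logarithms are natural, and all spaces are standard Borel. We write $[n]=\{1,\ldots,n\}$, $x_+=\max(x,0)$, $x_-=(-x)_+$ and $(N)_j=N(N-1)\cdots(N-j+1)$. A binomial coefficient may have a real upper argument. Whenever $m$ is given, $N$ stands for $n+m$.

### B. Problem Formulation

The training set $Z_{[n]}$ consists of $n$ i.i.d. samples from $\mu$. A learning algorithm is a kernel $P_{W|Z_{[n]}}$, which need not be permutation invariant. The loss $\ell$ takes values in $[0,1]$. With $Z\sim\mu$ independent of $W$, let
$$L_\mu=\mathbb E[\ell(W,Z)],\qquad \widehat L_n=\frac1n\sum_{i=1}^n\mathbb E[\ell(W,Z_i)],\qquad \overline{\mathrm{gen}}=L_\mu-\widehat L_n .$$

**Definition 1 (L$m$O Supersample Setting [1]).** Let $\hat Z_{[N]}$ be i.i.d. from $\mu$, and let $U$ be an independent uniform $n$-subset of $[N]$. The hypothesis $W$ is trained on $\hat Z_U$, listed in increasing order of the indices. Put
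$$I_m:=I(W;U\mid\hat Z_{[n+m]}),\qquad I_0:=0,\qquad \Delta_m:=I_m-I_{m-1}.$$

We call $(I_m)_{m\ge0}$ the *CMI curve* of the algorithm under $\mu$.

## III. Review of Related Results

### A. CMI-Based Bounds

**Theorem 1 (L$m$O-CMI Bound [1, Corollary 2]).** For every $m\ge1$,
$$\overline{\mathrm{gen}}\le\sqrt{C_{n,m}}\,B_m,\qquad B_m:=\sqrt{\frac{n+m}{2nm}\,I_m},$$
where $C_{n,m}\ge1$ is explicit and tends to $1$ as $\min(n,m)\to\infty$.

More generally, [1] splits the supersample into $k$ blocks $\hat Z^{(i)}$, each with its own set $U^{(i)}$ of $n/k$ training indices. Their IPCIMI bound for bounded losses is at least the first expression below. The smallest of their single-supersample (SIPCIMI) bounds is the second:
$$\frac1k\sum_{i=1}^k\sqrt{\frac{k(n+m)}{2nm}I(W;U^{(i)}\mid\hat Z^{(i)})},\qquad\quad \sum_{v=1}^{n+m}\mathbb E\sqrt{\frac{I^{\hat Z_v}(W;T_v)}{2nm}}.\tag{1}$$
Here $T_v$ indicates that $\hat Z_v$ is a training sample, and $I^z$ is the mutual information given $\hat Z_v=z$.

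These bounds hold for all losses at once, as ours will. The exact worst case over losses is a total variation distance [15], which depends on the joint law of $W$ and a training sample. Our concern is what can be deduced from the CMI values.

### B. An Entropic Kruskal–Katona Inequality

Let $(J_1,\ldots,J_m)$ be a randomly ordered random $m$-set. The key step in Chao and Yu's proof [11] of Lovász's form of the Kruskal–Katona theorem is
$$e^{H(J_i\mid J_1,\ldots,J_{i-1})}\ge e^{H(J_{i+1}\mid J_1,\ldots,J_i)}+1.\tag{2}$$
We will apply a conditional form of (2) to the held-out indices. We include a proof of that form because we also need to control its slack. Related questions about the shape of mutual information under Gaussian noise are studied in [12].

### C. Evaluation of the Existing Bounds

**Example 1 (Bernoulli Mean [1]).** The samples are $\mathrm{Bern}(p)$ with fixed $p\in(0,1)$, and $W$ is their average.

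**Example 2 (Subsampling).** The distribution $\mu$ is nonatomic, and $W$ is a uniformly chosen set of $d$ training samples. For the loss $\mathbb 1\{z\notin w\}$, we have $\overline{\mathrm{gen}}=d/n$.

**Proposition 1.** Under Example 1, $\inf_m B_m=\Theta(\sqrt{\log n/n})$. Under Example 2, both expressions in (1) are at least $\sqrt{d/(2n)}$ for every $(m,k)$.

The calculations are in Appendix E. We will see that in both examples the curve certifies a better rate.

## IV. A Characterization of CMI Curves

### A. The Effective Compression Size

In Example 2, the hypothesis identifies $d$ training indices and says nothing about the others. Hence $I_m=\log\binom{N}{m}-\log\binom{N-d}{m}$ and $\Delta_m=\log\frac{N}{N-d}$. We use this example as a scale for all algorithms.

**Definition 2.** The *effective compression size* at $m\ge1$ is
$$d_m:=(n+m)\left(1-e^{-\Delta_m}\right).$$
A real sequence $\mathbf d=(d_m)_{m\ge1}$ is *admissible* if $n\ge d_1\ge d_2\ge\cdots\ge0$. For such a sequence, let
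$$F_m(\mathbf d):=\sum_{j=1}^m\log\frac{n+j}{n+j-d_j}.$$

The next lemma shows that $N-d_m$ is the effective number of positions at which a held-out sample might lie.

**Lemma 1.** Let $V=(W,\hat Z_{[N]})$, and let $J_1,\ldots,J_m$ be a uniform ordering of $[N]\setminus U$. Put $p_v=\mathbb P(J_1=v\mid V)$. Then
$$H(J_1\mid V)=\log(N-d_m).$$
If $m\ge2$, the variable $X:=\log\big((N-d_m)\,p_{J_1}\big)$ satisfies
$$\mathbb E[X]=0,\qquad \mathbb E[e^X]\le1+d_{m-1}-d_m.\tag{3}$$

**Theorem 2 (Shape of the Curve).** For every algorithm and every $\mu$, the effective compression sizes form an admissible sequence $\mathbf d$, and $I_m=F_m(\mathbf d)$ for all $m$.

### B. Realizing a Prescribed Curve

**Theorem 3 (Converse).** Let $\mu$ be uniform on $[0,1]$. For every $n$ and every admissible $\mathbf d$, there is a permutation-invariant algorithm with
$$\sup_{m\ge1}\,\lvert I_m-F_m(\mathbf d)\rvert\le3 .$$

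The error is an absolute constant, whereas $I_m$ can be as large as $\log\binom{n+m}{n}$.

The algorithm orders its training set at random and publishes noisy checksums of nested prefixes. As $m$ grows, the longer prefixes can no longer be decoded, so fewer training samples can be identified. This is a planted random tree code, analogous to Derrida's generalized random energy model [14]. To keep the error independent of $n$, we use only a sparse set of prefix lengths. That step adapts the classical approximation of log-convex functions by sparse power series [13].

**Remark 1.** The error cannot be zero. If $d_{m-1}=d_m$, then (3) forces $X=0$ almost surely. The posterior of $J_1$ is then uniform on $N-d_m$ positions, so $d_m$ must be an integer.

### C. Special Cases

**Corollary 1.** Every CMI curve is non-decreasing and concave, and $B_n\le\sqrt2\,\inf_mB_m$. Moreover, if $d\in[0,n]$ is chosen so that
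$$I_r\le\log\binom{n+r}{r}-\log\binom{n+r-d}{r}$$
holds with equality at some $r=m\ge1$, then the inequality holds for every $r\ge m$.

Thus subsampling has the fastest-growing curve through a given point, whenever the corresponding $d$ is an integer. All proofs for this section are in Appendix B.

## V. Bounds Based on Second Differences

### A. A Second-Order CMI Bound

By (3), a small value of $d_{m-1}-d_m$ means that the posterior of $J_1$ is nearly flat on its effective support. The hypothesis may then identify about $d_m$ samples, but it can hardly separate training from held-out samples among the rest.

**Theorem 4 (Second-Order CMI Bound).** For every algorithm, every $\mu$, every loss with values in $[0,1]$, and every $m\ge2$,
$$\lvert\overline{\mathrm{gen}}\rvert\le\frac{d_m}{n}+\frac{n+m-d_m}{n}\sqrt{\frac{d_{m-1}-d_m}{2}}.\tag{4}$$

The right side depends only on $I_{m-2}$, $I_{m-1}$ and $I_m$. For $m=2$, it needs only the leave-one-out and leave-two-out CMI. For any admissible $\mathbf d$, we write $G(\mathbf d)$ for the infimum of the right side of (4) over $m\ge2$.

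### B. Comparison with the Existing Bounds

**Proposition 2.** Let $\mathbf d$ be admissible, $I_m=F_m(\mathbf d)$ and $G=G(\mathbf d)$. For every $m\ge1$,
$$\frac{G^2}{1+2G}\le\frac{N(N+1)}{2n^2}\,\Delta_m\qquad\text{and}\qquad\frac{G^2}{1+2G}\le\Big(1+\frac1n\Big)^2B_m^2 .$$

Hence $G\le(1+o(1))\inf_mB_m$ whenever the latter vanishes as $n\to\infty$. The improvement can be of unbounded order.

**Proposition 3.** Under Example 1, $G=O(1/\sqrt n)$. Under Example 2, $G=d/n$.

In the first case, the logarithm is removed without partitioning the supersample. In the second, (4) holds with equality.

### C. Tightness

**Theorem 5 (Overfitting with a Prescribed Curve).** Let $\mathbf d$ be admissible, and put $\gamma=\min(G(\mathbf d),\frac12)$. For $\mu$ uniform on $[0,1]$, there are a permutation-invariant algorithm and a $\{0,1\}$-valued loss such that
$$\sup_{m\ge1}\,\lvert I_m-F_m(\mathbf d)\rvert\le5+5\gamma\sqrt n,\qquad \overline{\mathrm{gen}}\ge\frac\gamma2-\frac1{2n}.$$

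By Proposition 2, $\gamma\sqrt n\le\sqrt{8F_n(\mathbf d)}$. The error in the curve is therefore negligible compared with $F_n(\mathbf d)$ when the latter is large. The proofs for this section are in Appendices C and E.

## VI. Extensions

### A. Proportional Supersamples

Both approximation errors disappear when $m$ is proportional to $n$. Consider a sequence of learning problems indexed by $n$, in which the algorithm, distribution and loss may all vary. We say that it has *limit curve* $f$ if $I_{\lfloor\beta n\rfloor}/n\to f(\beta)$ for every $\beta>0$.

**Theorem 6 (Limit Curves and Their Optimal Bound).** A function $f$ is a limit curve if and only if
$$f(\beta)=\int_0^\beta\log\frac{1+t}{1+t-\delta(t)}\,dt\tag{5}$$
for some non-increasing $\delta:(0,\infty)\to[0,1]$.

For such $f$, let $\Gamma(f)$ be the supremum of $\limsup_n\lvert\overline{\mathrm{gen}}\rvert$ over all sequences with limit curve $f$, and let
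$$G(\delta):=\operatorname*{ess\,inf}_{\beta>0}\left\{\delta(\beta)+\big(1+\beta-\delta(\beta)\big)\sqrt{-\delta'(\beta)/2}\right\}.$$
Then
$$\tfrac12\min\big(G(\delta),\tfrac12\big)\le\Gamma(f)\le G(\delta).$$

Thus the second-order bound is optimal within a factor of $2$ whenever it is at most $\frac12$. Its two coefficients are exactly sharp.

**Corollary 2.** Neither term on the right side of (4) can be multiplied by a universal constant smaller than $1$.

In the Bernoulli example of [1], the L$m$O-CMI bound is observed to decrease with $m$. In general, its set of minimizers can be arbitrary.

**Corollary 3.** For every nonempty compact $\mathcal K\subset(0,\infty)$, there is a sequence of algorithms for which $\beta\mapsto\lim_nB_{\lfloor\beta n\rfloor}$ is minimized exactly on $\mathcal K$.

### B. Partitioned Supersamples

**Corollary 4.** Fix $k$ dividing $n$. In the partitioned setting of [1], the quantity $I(W;U^{(i)}\mid\hat Z^{(i)})$, as a function of $m/k$, is a CMI curve for sample size $n/k$. Every admissible sequence for that sample size is realized in this way within $3$ nats. If $G_i$ is the second-order bound computed from the curve of block $i$, then
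$$\lvert\overline{\mathrm{gen}}\rvert\le\frac1k\sum_{i=1}^kG_i.$$

The proofs for this section are in Appendix D.

## VII. Conclusions

Up to $3$ nats, the L$m$O-CMI curves are exactly those generated by a non-increasing effective compression size. That size and its rate of decrease bound the generalization error. In the proportional regime, they determine its worst case up to a constant factor.

Some questions remain. Our converse gives little information about curves of size $O(1)$, and we have not characterized the joint dependence on $m$ and $k$. The exact value of $\Gamma(f)$ is also open. Finally, (4) involves differences of CMI values, so using it numerically requires accurate estimates of them.

## References

[1] Y. Lu, M. Frey, M. Kuijper, and J. Zhu, "On unified and sharpened CMI bounds for generalization errors," arXiv:2605.21056, 2026.

[2] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

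[3] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NeurIPS*, 2017.

[4] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," in *Proc. COLT*, 2020.

[5] M. Haghifam, J. Negrea, A. Khisti, D. M. Roy, and G. K. Dziugaite, "Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms," in *Proc. NeurIPS*, 2020.

[6] M. Haghifam, S. Moran, D. M. Roy, and G. K. Dziugaite, "Understanding generalization via leave-one-out conditional mutual information," in *Proc. ISIT*, 2022.

[7] M. R. Rammal, A. Achille, A. Golatkar, S. Diggavi, and S. Soatto, "On leave-one-out conditional mutual information for generalization," in *Proc. NeurIPS*, 2022.

[8] R. Zhou, C. Tian, and T. Liu, "Individually conditional individual mutual information bound on generalization error," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

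[9] F. Hellström and G. Durisi, "A new family of generalization bounds using samplewise evaluated CMI," in *Proc. NeurIPS*, 2022.

[10] S. Hanneke and J. Wang, "The optimal information complexity of VC learning," arXiv:2610.10600, 2026.

[11] T.-W. Chao and H.-H. H. Yu, "Kruskal–Katona-type problems via the entropy method," *J. Combin. Theory Ser. B*, vol. 169, 2024.

[12] A. Wibisono and V. Jog, "Convexity of mutual information along the heat flow," arXiv:1801.06968, 2018.

[13] P. Erdős and T. Kővári, "On the maximum modulus of entire functions," *Acta Math. Acad. Sci. Hungar.*, vol. 7, 1956.

[14] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, vol. 46, 1985.

[15] I. Alabdulmohsin, "Algorithmic stability and uniform generalization," in *Proc. NeurIPS*, 2015.

## Appendix A. Prerequisite Lemmas

**Lemma 2.** If $\mathbb E[X]=0$ and $\mathbb E[e^X]\le1+\kappa$, then $\mathbb E[(1-e^{-X})_+]\le\sqrt{\kappa/2}$.

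*Proof.* Let $s=\mathbb E[X_+]=\mathbb E[X_-]$. For $y\ge0$, the inequality $\tanh(y/2)\le y/2$ gives $e^{-y}\ge\frac{2-y}{2+y}$. Together with $e^x\ge1+x+x^2/2$ for $x\ge0$, this shows that $e^x-1-x\ge x^2/(2+x_-)$ for all real $x$. By the Cauchy–Schwarz inequality,
$$\kappa\ge\mathbb E\Big[\frac{X^2}{2+X_-}\Big]\ge\frac{4s^2}{2+s}.$$
Jensen's inequality now gives
$$\mathbb E[1-e^{-X_+}]\le1-e^{-s}\le\frac{2s}{2+s}\le\sqrt{\kappa/2}.\qquad\blacksquare$$

**Lemma 3.** Let $\psi_j$ be real functions on $\{n,n+1,\ldots\}$, indexed by a finite set of integers, and let $\Phi=\max_j\psi_j$. Assume the following.

1. The difference $\psi_j-\psi_{j'}$ is non-decreasing whenever $j<j'$.
2. There are points $P_j$, decreasing in $j$, such that $\Phi-\psi_j$ vanishes at $P_j$, is non-increasing before $P_j$, and is non-decreasing after it.

Then there are indices $j_1<\cdots<j_s$ with
$$\Phi-\log2\le\max_t\psi_{j_t}\le\log\sum_te^{\psi_{j_t}}\le\Phi+\log8 .$$

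*Proof.* The sets $E_j=\{\psi_j\ge\Phi-\log2\}$ are intervals that cover the domain. Choose an inclusion-minimal subcover, indexed by $j_1<\cdots<j_s$. This gives the first inequality, and the second is immediate.

By minimality, some point $N_t$ lies in $E_{j_t}$ and in no other chosen interval. The function $\psi_{j_t}-\psi_{j_{t+1}}$ is positive at $N_t$ and negative at $N_{t+1}$, so $N_t>N_{t+1}$. Hence $E_{j_t}$ lies to the right of $N_{t+1}$, and $E_{j_{t+2}}$ lies to its left. These two intervals are disjoint. It follows that $\psi_{j_t}-\psi_{j_{t\pm2}}>\log2$ at $P_{j_t}$, whenever the indices exist.

Fix $N$ and use the first assumption. If $P_{j_t}\le N$, then $\psi_{j_{t+2}}(N)\le\psi_{j_t}(N)-\log2$. If $P_{j_t}>N$, then $\psi_{j_{t-2}}(N)\le\psi_{j_t}(N)-\log2$. Splitting the indices by these two cases and by parity gives four sequences of terms $e^{\psi_{j_t}(N)}$. Each is dominated by a geometric series with first term $e^{\Phi(N)}$ and ratio $\frac12$, so their total is at most $8e^{\Phi(N)}$. $\blacksquare$

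## Appendix B. Proofs in Section IV

### A. Proof of Lemma 1

Put $x_m=n+m-d_m$ and $H_m=H(J_1,\ldots,J_m\mid V)$, with $H_0=0$. The set $U$ is independent of the supersample, and the ordering is uniform given $(U,V)$. Therefore
$$H_m=\log m!+\log\binom Nm-I_m=\log\frac{N!}{n!}-I_m .$$

Delete position $J_1$ and relabel the other positions in increasing order. This does not change the ordered training set. What remains, including the order of the other held-out indices, is the experiment with $m-1$ held-out samples, and it is independent of $(J_1,\hat Z_{J_1})$. Thus $H(J_2,\ldots,J_m\mid J_1,V)=H_{m-1}$, and
$$H(J_1\mid V)=H_m-H_{m-1}=\log N-\Delta_m=\log x_m .$$
This also says that $\mathbb E[X]=0$.

For $m\ge2$, the same deletion gives $H(J_2\mid J_1,V)=\log x_{m-1}$. Given $V$, the indices $J_1$ and $J_2$ both have law $p$. Let $\tilde J$ be a conditionally independent copy of $J_1$ given $V$. Since $J_1\ne J_2$ always, data processing gives
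$$\log\frac{x_m}{x_{m-1}}=I(J_1;J_2\mid V)=D_{\mathrm{KL}}\big(P_{V,J_1,J_2}\,\big\|\,P_{V,J_1,\tilde J}\big)\ge-\log\mathbb P(J_1\ne\tilde J).$$
Hence $\mathbb E[p_{J_1}]=\mathbb P(J_1=\tilde J)\le1-x_{m-1}/x_m$. Multiplying by $x_m$ proves (3). $\blacksquare$

### B. Proofs of Theorem 2 and Corollary 1

We have $\log m=H(J_1\mid U,V)\le H(J_1\mid V)\le\log N$, so $0\le d_m\le n$. Jensen's inequality gives $\mathbb E[e^X]\ge1$, so (3) implies $d_{m-1}\ge d_m$. The identity $I_m=F_m(\mathbf d)$ follows from Definition 2. This proves Theorem 2.

The increments $\Delta_m=-\log(1-d_m/N)$ are therefore nonnegative and non-increasing. For $m\le n$ we get $I_m/m\ge I_n/n$, and for $m\ge n$ we get $I_m\ge I_n$. In both cases $B_m^2\ge I_n/(2n)=B_n^2/2$.

The right side of the last inequality in Corollary 1 equals $\sum_{j\le r}\log\frac{n+j}{n+j-d}$. Equality at $r=m$ forces $d\ge d_m$. Hence $d\ge d_j$ for all $j>m$, which proves the claim. $\blacksquare$

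### C. Proof of Theorem 3

Theorem 3 is the case $g=0$ of the following lemma. The case $g>0$ will give the lower bounds.

**Lemma 4.** Let $\mathbf d$ be admissible, and let $g$ be an integer with $0\le g\le n/2$. Suppose that
$$u_m:=d_m-\frac{(g-d_m)_+^2}{2(n+m-g)}$$
is non-increasing in $m$. For $\mu$ uniform on $[0,1]$, there are a permutation-invariant algorithm and a $\{0,1\}$-valued loss such that $\overline{\mathrm{gen}}=g/(2n)$ and
$$\sup_m\lvert I_m-F_m(\mathbf d)\rvert\le\begin{cases}3,&g=0,\\5+5g/\sqrt n,&g>0.\end{cases}$$

*Proof.* **Step 1: a family of algorithms.** By splitting binary digits, identify each sample $\hat Z_v$ with a collection of independent variables: $A_{v,1},\ldots,A_{v,n+1}$, uniform on $\mathbb R/\mathbb Z$, and fair bits $S_{v,1},S_{v,2},\ldots$.

Fix integers $0\le j_1<\cdots<j_s\le n$ and reals $\rho_1\le\cdots\le\rho_s=0$. Put $\epsilon_1=0$ and $\epsilon_t=e^{\rho_{t-1}-\rho_t}$ for $t\ge2$. For an injection $\tau:[n]\to[N]$, define the checksums
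$$h_t(\tau)=\sum_{i\le j_t}i\,A_{\tau(i),t}\in\mathbb R/\mathbb Z .$$
The algorithm draws a uniform ordering $\sigma$ of its training samples and independent $\xi_t\sim\mathrm{Unif}[0,1]$. It outputs $W=(C,W_1,\ldots,W_s)$, where
$$C=\min\{c\ge1:S_{\sigma(i),c}=1\text{ for all }i\le g\},\qquad W_t=h_t(\sigma)+\epsilon_t\xi_t .$$

Let the loss on a sample be one minus its $C$-th bit. Then $L_\mu=\frac12$ and $\widehat L_n=\frac{n-g}{2n}$, so $\overline{\mathrm{gen}}=g/(2n)$.

In the supersample setting, $\sigma$ is a uniform injection into $[N]$ with image $U$. For $N\ge n$, let
$$K(N):=I(W;\sigma\mid\hat Z_{[N]})=\log(N)_n-H(\sigma\mid V).$$
Since $I(W;\sigma\mid U,\hat Z_{[N]})=K(n)$, the chain rule gives
$$I_m=K(n+m)-K(n).\tag{6}$$

**Step 2: the posterior entropy.** Put $y=N-g$. Say that $\tau$ is *compatible* if $S_{\tau(i),C}=1$ for all $i\le g$. The column $S_{\cdot,C}$ contains $g+M$ ones, where $M\sim\mathrm{Binom}(y,\frac12)$. The number of compatible injections that agree with $\sigma$ on $[j]$ is
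$$Q_j=\begin{cases}(N-j)_{n-j},&j\ge g,\\(N-g)_{n-g}\prod_{i=1}^{g-j}(M+i),&j\le g.\end{cases}$$
We claim that
$$\max_t\big(\rho_t+\mathbb E\log Q_{j_t}\big)-\mathbb 1\{g>0\}\ \le\ H(\sigma\mid V)\ \le\ \mathbb E\log\sum_te^{\rho_t}Q_{j_t}.\tag{7}$$

For the upper bound, let $Y$ count the compatible $\tau$ that pass all the tests $W_t-h_t(\tau)\in[0,\epsilon_t]$ modulo $1$. This set of injections is determined by $V$ and contains $\sigma$, so $H(\sigma\mid V)\le\mathbb E\log Y$.

Condition on $\sigma$ and on all the bits. If $\tau$ differs from $\sigma$ on $[j_t]$, then $h_t(\sigma)-h_t(\tau)$ is a nonzero integer combination of independent uniform variables. It is therefore uniform, and $\tau$ passes test $t$ with probability $\epsilon_t$. Different tests are independent.

Consequently, an injection that differs from $\sigma$ on $[j_1]$ passes with probability $0$. If $t$ is the largest index for which $\tau$ agrees with $\sigma$ on $[j_t]$, then $\tau$ passes all tests with probability $\prod_{r>t}\epsilon_r=e^{\rho_t}$. The conditional mean of $Y$ is thus at most $\sum_te^{\rho_t}Q_{j_t}$, and Jensen's inequality gives the upper bound.

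For the lower bound, fix $t$ and let $T=(\sigma|_{[j_t]},C,S_{\cdot,C})$. The probability of a given value of $(C,S_{\cdot,C})$ is the same under every injection compatible with it, and is zero under the others. Hence $H(\sigma\mid T)=\mathbb E\log Q_{j_t}$.

Let $R$ consist of all the variables $A$, the other columns of bits, and $W_{t+1},\ldots,W_s$. Then $V$ is a function of $(T,R,\xi_1,\ldots,\xi_t)$, and these $\xi$'s are independent of $(\sigma,T,R)$. So
$$H(\sigma\mid V)\ge H(\sigma\mid T)-I(\sigma;R\mid T).$$
Given $(\sigma,T)$, the density of $R$ with respect to the uniform measure is at most $e^{-\rho_t}(1-2^{-g})^{-(C-1)}$. The last factor comes from the $C-1$ rejected columns and is absent when $g=0$. For $g>0$ we have $\mathbb E[C-1]=2^g-1$, so the expected logarithm of this factor is at most $1$. Therefore $I(\sigma;R\mid T)\le-\rho_t+\mathbb 1\{g>0\}$, which proves (7).

**Step 3: removing the fluctuations of $M$.** Put $a_i=\frac12\sqrt{(y+2i)(y+2i-1)}\ge1$, and define
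$$\phi_j(N)=\begin{cases}-\log(N)_j,&j\ge g,\\-\log(N)_g+\sum_{i=1}^{g-j}\log a_i,&j\le g.\end{cases}$$
This quantity is non-increasing in $j$. For every $j$,
$$\Big\lvert\log\frac{Q_j}{(N)_n}-\phi_j(N)\Big\rvert\le D:=\sum_{i=1}^g\Big\lvert\log\frac{M+i}{a_i}\Big\rvert .$$

We use $\lvert\log(a/b)\rvert\le\lvert a-b\rvert/\sqrt{ab}$, $\operatorname{Var}M=y/4$ and $\mathbb E[1/(M+1)]\le2/y$. With the Cauchy–Schwarz inequality, these give
$$\mathbb E\Big\lvert\log\frac{M+i}{y/2+i}\Big\rvert\le\frac1{\sqrt y}.$$
Also, $0\le\log\frac{y/2+i}{a_i}\le\frac1{2y}$. Since $y\ge\max(1,n/2)$, we obtain $\mathbb E[D]\le\eta:=3g/\sqrt{2n}$. Now (7) yields
$$\max_t\big(\rho_t+\phi_{j_t}(N)\big)-\eta-\mathbb 1\{g>0\}\le-K(N)\le\log\sum_te^{\rho_t+\phi_{j_t}(N)}+\eta.\tag{8}$$

Since $\prod_{i\le r}a_i=2^{-r}\sqrt{(y+2r)!/y!}$, for $N>n$ we have
$$\phi_j(N)-\phi_j(N-1)=\log\frac{\chi(j,N)}N,\qquad\chi(u,N):=\begin{cases}N-u,&u\ge g,\\\sqrt{(N-g)(N+g-2u)},&u\le g.\end{cases}$$
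The function $\chi$ is decreasing in $u\in[0,n]$.

**Step 4: integer targets.** Let $j(N)$, $N>n$, be a non-increasing sequence in $\{0,\ldots,n\}$. Define $\Phi(n)=0$ and
$$\Phi(N)-\Phi(N-1)=\log\frac{\chi(j(N),N)}N .$$
For each value $j$ taken by the sequence, fix $P_j$ with $j(P_j)=j$. Put $r_j=\Phi(P_j)-\phi_j(P_j)$ and $\psi_j=r_j+\phi_j$.

The increment of $\Phi-\psi_j$ at $N$ is $\log\big(\chi(j(N),N)/\chi(j,N)\big)$. It is nonpositive for $N\le P_j$, nonnegative for $N>P_j$, and zero on the interval where $j(N)=j$. Thus $\psi_j\le\Phi$, with equality at $N-1$ and $N$ whenever $j(N)=j$. In particular, $\Phi=\max_j\psi_j$. Since $\chi$ is decreasing, the first assumption of Lemma 3 holds as well.

For $j<j'$, compare $\psi_j$ and $\psi_{j'}$ at $P_{j'}$. Since $\phi_j\ge\phi_{j'}$, this gives $r_j\le r_{j'}$. We may therefore run Step 1 with the indices supplied by Lemma 3 and with $\rho_t=r_{j_t}-r_{j_s}$.

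By (8) and Lemma 3, the function $K+\Phi$ takes its values in an interval of length $\log16+2\eta+\mathbb 1\{g>0\}$. By (6),
$$\lvert I_m+\Phi(n+m)\rvert\le\log16+2\eta+\mathbb 1\{g>0\}.\tag{9}$$

**Step 5: rounding.** The sequence $u_m$ is non-increasing and converges to $\lim_md_m\ge0$, so $u_m\in[0,n]$. Direct substitution gives $\chi(u_m,n+m)=n+m-d_m$.

Draw $\zeta\sim\mathrm{Unif}[0,1)$ and run the algorithm of Step 4 for $j(n+m)=\lfloor u_m+\zeta\rfloor$. There are only countably many such integer sequences, so this defines a measurable kernel. Include $\zeta$ in the output. The resulting curve is then the average over $\zeta$ of the individual curves.

The average of $\log\chi(\lfloor u_m+\zeta\rfloor,N)$ is the linear interpolation of $\log\chi(\cdot,N)$ between consecutive integers, evaluated at $u_m$. On each such unit interval, the second derivative is at most $2/m^2$ in absolute value, and at most $1/m^2$ if $g=0$. The interpolation error is at most one eighth of this bound. Summed over $m$, it is at most $\pi^2/24$, or $\pi^2/48$ if $g=0$.

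Combining this with (9), the total error is at most $\log16+\pi^2/48<3$ when $g=0$. In general, it is at most
$$\log16+1+\frac{\pi^2}{24}+\frac{3\sqrt2\,g}{\sqrt n}\le5+\frac{5g}{\sqrt n}.\qquad\blacksquare$$

## Appendix C. Proofs in Section V

### A. Proof of Theorem 4

Let $\Lambda_v=\ell(W,\hat Z_v)$, which is a function of $V$. We have $\mathbb E[\Lambda_{J_1}]=L_\mu$ and $\mathbb E\sum_v\Lambda_v=n\widehat L_n+mL_\mu$. Therefore
$$\frac nN\,\overline{\mathrm{gen}}=\mathbb E\sum_{v=1}^N\Big(p_v-\frac1N\Big)\Lambda_v .$$
The coefficients sum to zero, and $\Lambda_v\in[0,1]$. Hence
$$\frac nN\lvert\overline{\mathrm{gen}}\rvert\le\mathbb E\sum_v\Big(p_v-\frac1N\Big)_+=\mathbb E\Big(1-\frac{N-d_m}Ne^{-X}\Big)_+\le\frac{d_m}N+\frac{N-d_m}N\,\mathbb E(1-e^{-X})_+ .$$
By (3), Lemma 2 applies with $\kappa=d_{m-1}-d_m$, and (4) follows. $\blacksquare$

### B. Proof of Proposition 2

Put $q=nG$, and assume $q>0$, since otherwise there is nothing to prove. By the definition of $G$,
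$$d_{j-1}-d_j\ge\frac{2(q-d_j)_+^2}{(n+j)^2}\qquad(j\ge2).\tag{10}$$

We claim that $d_m\ge2q^2/(N+1+2q)$. This is clear if $d_m\ge q$. Otherwise, the numbers $e_j=q-d_j$, $j\ge m$, are non-decreasing and lie in $(0,q]$. Dividing (10) by $e_{j-1}e_j$ gives $1/e_{j-1}-1/e_j\ge2/(n+j)^2$ for $j>m$. Summing yields $1/e_m-1/q\ge2/(N+1)$, which is the claim.

Consequently,
$$\Delta_m\ge\frac{d_m}N\ge\frac{2n^2G^2}{N(N+1)(1+2G)} .$$
This is the first inequality. Summing it over $1,\ldots,m$ gives
$$I_m\ge\frac{2n^2G^2}{1+2G}\cdot\frac m{(n+1)(N+1)}.$$
The second inequality follows because $(n+1)(N+1)\le(1+1/n)^2nN$. $\blacksquare$

### C. Proof of Theorem 5

We first show that the monotonicity assumption of Lemma 4 holds whenever $g\le n/2$ and
$$d_{m-1}-d_m\ge\frac{2(g-d_{m-1})_+^2}{(n+m)^2}\qquad(m\ge2).\tag{11}$$
With $y=N-g$, we have $2(y-1)\ge N$ for $m\ge2$. Since $(g-d_m)_+\ge(g-d_{m-1})_+$,
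$$u_{m-1}-u_m\ge d_{m-1}-d_m-\frac{(g-d_{m-1})_+^2}{2y(y-1)}\ge0 .$$

Now take $g=\lfloor\gamma n\rfloor$. Then (10) implies (11), and Lemma 4 gives the theorem. $\blacksquare$

## Appendix D. Proofs in Section VI

### A. Proof of Theorem 6

*Characterization.* Given an admissible sequence for each $n$, put $t_n=\lceil tn\rceil/n$ and $\delta_n(t)=d_{\lceil tn\rceil}/n$. Then
$$\frac{F_{\lfloor\beta n\rfloor}(\mathbf d)}n=\int_0^{\lfloor\beta n\rfloor/n}\log\frac{1+t_n}{1+t_n-\delta_n(t)}\,dt .$$
The integrand lies between $0$ and $\log(1+1/t)$.

Suppose that $f$ is a limit curve. By Theorem 2 and Helly's selection theorem, every subsequence of $\delta_n$ has a further subsequence converging to a non-increasing function $\delta$. Dominated convergence gives (5). Since (5) determines $\delta$ almost everywhere, the whole sequence $\delta_n$ converges at every continuity point of $\delta$.

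Conversely, given $\delta$, apply Theorem 3 with $d_m=n\delta(m/n)$. Dominated convergence shows that the limit curve is (5).

*Upper bound.* Let $\delta$ be differentiable at $\beta$ and continuous at $\beta+h$, where $h>0$. By averaging, some $m$ with $\lceil\beta n\rceil<m\le\lceil(\beta+h)n\rceil$ satisfies
$$d_{m-1}-d_m\le\frac{\delta(\beta)-\delta(\beta+h)}h+o(1).$$
Theorem 4 at this $m$ gives
$$\limsup_n\lvert\overline{\mathrm{gen}}\rvert\le\delta(\beta)+\big(1+\beta+h-\delta(\beta+h)\big)\sqrt{\frac{\delta(\beta)-\delta(\beta+h)}{2h}} .$$
Let $h\downarrow0$. Since $\delta$ is differentiable almost everywhere, $\Gamma(f)\le G(\delta)$.

*Lower bound.* Put $\gamma=\min(G(\delta),\frac12)$, $g=\lfloor\gamma n\rfloor$ and $d_m=n\delta(m/n)$. For $m\ge2$ and almost every $t\in(\frac{m-1}n,\frac mn)$,
$$-\delta'(t)\ge\frac{2(\gamma-\delta(t))_+^2}{(1+t)^2}\ge\frac{2(g-d_{m-1})_+^2}{(n+m)^2}.$$
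The decrease of a non-increasing function over an interval is at least the integral of minus its derivative, so (11) holds. Lemma 4 gives algorithms with curve error $O(\sqrt n)$ and $\overline{\mathrm{gen}}\to\gamma/2$. Their limit curve is $f$. $\blacksquare$

### B. Proof of Corollary 2

In Example 2, the second term of (4) vanishes and the first equals $\overline{\mathrm{gen}}$.

For the second term, take $g=\lfloor n/2\rfloor$ and $d_m=N-\sqrt{N^2-g^2}$. This sequence is admissible and has $u_m=0$. Lemma 4 gives algorithms with $\overline{\mathrm{gen}}\to\frac14$ whose limit curve has
$$\delta(\beta)=1+\beta-\sqrt{(1+\beta)^2-\tfrac14}.$$
As $\beta\to\infty$, we have $\delta(\beta)\to0$ and $(1+\beta-\delta(\beta))\sqrt{-\delta'(\beta)/2}\to\frac14$. If the second term could be multiplied by $c<1$, the upper-bound argument above would give $\frac14\le\frac c4$, a contradiction. $\blacksquare$

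### C. Proof of Corollary 3

By summing small bump functions, choose a smooth $\varphi\ge0$ on $[0,\infty)$ with zero set $\{0\}\cup\mathcal K$ and $\lvert\varphi'\rvert,\lvert\varphi''\rvert\le(1+\beta)^{-3}$. Put $f(\beta)=\frac\beta{1+\beta}+\frac{\varphi(\beta)}{20}$. Then $0<f'\le1.05\,(1+\beta)^{-2}$, and convexity of the exponential gives
$$e^{f'}-1\le\frac{e^{1.05}-1}{(1+\beta)^2}\le\frac{1.95}{(1+\beta)^2}\le-(1+\beta)f'' .$$
Hence $\delta=(1+\beta)(1-e^{-f'})$ is non-increasing with values in $[0,1]$, and $f$ is a limit curve by Theorem 6. Finally,
$$\lim_nB_{\lfloor\beta n\rfloor}^2=\frac12+\frac{1+\beta}{40\beta}\,\varphi(\beta),$$
which is minimized exactly on $\mathcal K$. $\blacksquare$

### D. Proof of Corollary 4

Regard the training samples outside block $i$ as internal randomness. They are i.i.d. from $\mu$ and independent of that block. This defines an algorithm on $n/k$ samples that does not depend on $m$, and its CMI curve is the block CMI. The generalization errors of these $k$ algorithms average to $\overline{\mathrm{gen}}$, so Theorem 4 gives the bound. For the realization claim, run the algorithm of Theorem 3 independently on each block. $\blacksquare$

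## Appendix E. Calculation Details for Examples 1 and 2

### A. Bernoulli Mean

Let $Y_1\sim\mathrm{Binom}(n,p)$ and $Y_2\sim\mathrm{Binom}(m,p)$ be the independent sums of the training and held-out samples. The entropy of $\mathrm{Binom}(r,p)$ is $\mathsf h(r)=\frac12\log(2\pi e\,rp(1-p))+o(1)$. Since $W=Y_1/n$,
$$I_m=H(Y_1\mid Y_1+Y_2)=\mathsf h(n)+\mathsf h(m)-\mathsf h(n+m).$$
Thus $I_n=\frac12\log n+O(1)$, and Corollary 1 gives $\inf_mB_m=\Theta(\sqrt{\log n/n})$.

Also, $I_{2n}-I_n\to\frac12\log\frac43$. By concavity, $\Delta_{2n}=O(1/n)$. The first inequality of Proposition 2 at $m=2n$ then gives $G=O(1/\sqrt n)$.

### B. Subsampling

Section IV-A shows that $d_m=d$ for all $m$, so $G=d/n$.

For the first expression in (1), put $a=n/k$ and $b=m/k$. Let $D$ be the number of published samples in block $i$, so that $\mathbb E[D]=da/n$. Their indices are known to belong to $U^{(i)}$. Hence
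$$I(W;U^{(i)}\mid\hat Z^{(i)})\ge\mathbb E\log\frac{(a+b)_D}{(a)_D}\ge\frac{da}n\log\frac{a+b}a\ge\frac dn\cdot\frac{ab}{a+b}.$$

For the second expression, put $\theta=n/N$. Given $\hat Z_v=z$, the event $z\in W$ has probability $\theta d/n$ and implies $T_v=1$ almost surely. Hence
$$I^z(W;T_v)\ge\frac{\theta d}n\log\frac1\theta\ge\frac dn\,\theta(1-\theta).$$
Substituting these estimates shows that both expressions in (1) are at least $\sqrt{d/(2n)}$. This completes the proofs of Propositions 1 and 3. $\blacksquare$
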